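# The Price of Curl-Free Kernels in Score Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The score of a density is a gradient field, so it is natural to estimate it with a kernel whose hypothesis space contains only gradients. Such curl-free kernels have been recommended for high-dimensional problems, although known convergence rates do not distinguish them from diagonal kernels. We show that the constraint can cost exponentially many samples. For a randomly rotated distribution on $\mathbb R^d$, a diagonal Gaussian kernel reaches relative error $O(1/d)$ with polynomially many samples, while every curl-free kernel, with any regularizer, has relative error $1-O(1/d)$ until the sample size is $e^{\Omega(d)}$. We also find the plateaus of both learning curves for all distributions with a Lipschitz score and a Poincaré inequality. The curl-free estimator is ahead below $d$ samples, ties between $d$ and $d^2$, and is ahead on no later plateau.

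## 1 Introduction

Many probabilistic models can be sampled but have no tractable density. Methods for training them often rely on an estimate of the *score* $\nabla\log p$ from samples (Hyvärinen, 2005; Li & Turner, 2018; Shi et al., 2018). One can fit an arbitrary vector field, or one can fit an energy and take its gradient. The second choice imposes a constraint that the true score satisfies, so it is expected to save samples.

Zhou et al. (2020) made this choice precise for kernel methods. They showed that the main nonparametric score estimators are instances of one formula, which takes a regularizer and a matrix-valued kernel. Diagonal kernels give unconstrained fields, and curl-free kernels give gradients. Their experiments led them to recommend curl-free kernels in high dimensions. Their theory, however, gives the same rate for both kernels, in fixed dimension and under the assumption that the score lies in the hypothesis space. It leaves open when the constraint helps, by how much, and whether it can hurt.

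In this paper we answer these questions. Our contributions are as follows:

- We prove an exponential separation in favor of diagonal kernels (Theorem 4.1). The lower bound holds for every curl-free kernel, even when an oracle chooses the coefficients, and more generally for linear models of the energy.
- We determine the limiting error of both estimators for $d^\ell\log d\ll M\ll d^{\ell+1}$ samples (Theorem 4.3). No independence or symmetry of the coordinates is assumed. The whole advantage of the curl-free kernel comes from the single vector field $x\mapsto x$, and it occurs only for $\ell=0$.
- For arbitrary distributions and standard regularization levels, we show that a radial curl-free kernel saves at most a factor $d$ in sample size, up to a logarithm (Theorem 4.6). This factor is attained.

**Notation.** Throughout, $\rho$ is a probability measure on $\mathbb R^d$ with density $p$, score $s=\nabla\log p$ and finite Fisher information $\mathcal I=\|s\|_\rho^2$, where $\|\cdot\|_\rho$ is the $L^2(\rho)$ norm. The samples $x^1,\dots,x^M$ are i.i.d. from $\rho$. The *error* of a field $v$ is $\|v-s\|_\rho^2$. Its *relative error* is the error divided by $\mathcal I$, so the zero field has relative error one.

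We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\gamma_d$ for the standard Gaussian, and $A\ll B$ for $A/B\to0$. Scalar polynomials of degree at most $j$ form $\mathcal P_j$, and polynomial vector fields form $\mathcal P_j^d$. Constants $c,C$ may depend on the parameters $D$ and $\mu$ below. In Theorem 4.3 and its proof they may also depend on $\kappa$ and $\ell$.

## 2 Background

### 2.1 Kernel Score Estimators

Let $\mathcal K$ be a smooth matrix-valued kernel with reproducing kernel Hilbert space (RKHS) $\mathcal H$. Let $\xi_x\in\mathcal H$ represent the functional $v\mapsto\operatorname{div}v(x)$. Define the self-adjoint operator $\hat L$ by $\langle v,\hat Lv\rangle_{\mathcal H}=\frac1M\sum_m|v(x^m)|^2$. The estimators of Zhou et al. (2020) are
$$\hat s^g=-g(\hat L)\hat\zeta,\qquad \hat\zeta=\frac1M\sum_{m=1}^M\xi_{x^m}.\tag{1}$$
We call $g:[0,1]\to\mathbb R$ a *regularizer at level* $\lambda\in(0,1]$ if, for a fixed constant $D$,
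$$(\sigma+\lambda)|g(\sigma)|\le D,\qquad(\sigma+\lambda)(1-\sigma g(\sigma))^2\le D\lambda.\tag{2}$$
This covers the Tikhonov regularizer $(\sigma+\lambda)^{-1}$, its truncated version with $g(0)=0$, spectral cut-off, the Landweber iteration, and the $\nu$-method with $\nu\ge1/2$.

### 2.2 Related Work

**Kernel score estimators.** In formula (1), the kernel exponential family estimator (KEF) of Sriperumbudur et al. (2017) uses a curl-free kernel, as does its Nyström version (Sutherland et al., 2018). The Stein estimator (Li & Turner, 2018) and the spectral Stein gradient estimator (SSGE) of Shi et al. (2018) use diagonal kernels. Wibisono et al. (2024) and Baliga (2026) give minimax bounds for score estimation. Their lower bounds apply to all estimators, whereas ours separates two kinds of estimator on a problem that one of them solves efficiently.

**Energy or score.** For neural networks, the two parametrizations are discussed by Saremi (2019), Salimans & Ho (2021) and Horvat & Pfister (2024). Ji et al. (2026) show that the gradient constraint reduces the complexity of a linear class. The cost we find is in approximation error. We know of no earlier superpolynomial separation between curl-free and diagonal kernels.

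**Kernels in high dimensions.** Ghorbani et al. (2021) showed that kernel regression on the sphere fits a polynomial whose degree is set by $\log M/\log d$. Donhauser et al. (2021) and Kaushik et al. (2025) obtain weaker degree barriers for more general inputs. Theorem 4.3 is modeled on these results. The additional task for scores is to identify which polynomial *fields* each kernel fits.

**Techniques.** Our lower bound counts dimensions, as in Barron (1993) and Kamath et al. (2020). It uses the near-orthogonality of high-degree functions of random directions, as in Diakonikolas et al. (2017). Our example is a variant of the banana distribution of Haario et al. (1999). Appendix A follows the spectral analysis of Bauer et al. (2007). Appendix C borrows iterated and matrix Poincaré arguments (Kothari & Steinhardt, 2017; Aoun et al., 2020), and the idea of splitting a polynomial into products and a regular part (De & Servedio, 2014).

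## 3 Hypothesis Spaces and Distributions

### 3.1 Hypothesis Spaces

**Radial kernels.** Fix a probability measure $\mu$ on $(0,\infty)$ with mean one and finite moments of all orders. Set
$$k(x,y)=\int e^{-t|x-y|^2/(2d)}\,\mu(dt),\qquad\mathcal K_{\rm diag}=k\,I_d,\qquad\mathcal K_{\rm cf}=d\,\nabla_x\nabla_y^{\mathsf T}k.\tag{3}$$
A point mass gives the Gaussian kernel. The $\chi_1^2$ law gives the inverse multiquadric $(1+|x-y|^2/d)^{-1/2}$ used by Zhou et al. (2020). The bandwidth $\sqrt d$ has the order of the median heuristic, and both matrix kernels satisfy $\mathcal K(x,x)=I_d$.

**Linear energy models.** Our main lower bound applies to a much larger class.

**Definition 3.1.** A *linear energy model of order $r$ with $N$ features* is a list of measurable functions $\phi_j(y^1,\dots,y^r;x)$, $j\le N$. Each is $C^1$ in $x$, with gradient in $L^2(\gamma_d)$. The hypothesis space of the model is
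$$\mathcal S=\operatorname{span}\{\nabla\phi_j(x^{m_1},\dots,x^{m_r};\cdot):\ j\le N,\ m_1,\dots,m_r\le M\}.$$

Consider the curl-free kernel of any translation-invariant $C^4$ scalar kernel. The span of the fields $\mathcal K(\cdot,x^m)e_j$ and $\xi_{x^m}$ contains $\hat\zeta$ and is invariant under $\hat L$. It therefore contains (1) for every $g$, and it also contains the Nyström versions. This is a model with $r=1$ and $N=d+1$.

Selecting a kernel or bandwidth from a list multiplies $N$ by the length of the list. Fixed dictionaries are also covered, and so are random features, by conditioning on them. Energies that are squared norms of kernel expansions have $r=2$.

### 3.2 Examples

**Definition 3.2.** A positive $C^2$ density is *$\kappa$-regular* if $\|\nabla^2\log p\|_{\rm op}\le\kappa$ everywhere and $\operatorname{Var}_\rho f\le\kappa\|\nabla f\|_\rho^2$ for all locally Lipschitz $f$.

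Well-conditioned log-concave densities are regular. So is a product of any number of $\kappa$-regular factors, which may have exponentially many modes.

**Example 3.3 (Noisy parabolas).** Let $0<\delta\le1/2$. Let $T$ have density $\cos^2(\pi t/2)$ on $[-1,1]$, and let $Z\sim\gamma_2$ be independent of $T$. Define
$$q_0=\operatorname{Law}\big((\delta^2T,\delta^3T^2)+\delta^5Z\big),\qquad q=(1-\eta)q_0+\eta\gamma_2,\qquad\eta=\delta^{13}.$$
Thus $q$ is a thin parabolic arc on a faint Gaussian background. For $d\ge4$, $n=\lfloor d/4\rfloor$ and an orthogonal matrix $O$, let $p_O$ be the image under $O$ of $q^{\otimes n}\otimes\gamma_{d-2n}$.

Each $p_O$ is a Gaussian convolution, as in diffusion models. The ratio $q/\gamma_2$ is bounded above and below and has bounded derivatives. Poincaré inequalities survive bounded perturbations and products (Bakry et al., 2014, Chapter 4), so $p_O$ is $\kappa$-regular with $\kappa$ depending only on $\delta$.

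## 4 Theoretical Properties

We first state the separation, then the learning curves, and then the largest possible saving. Full proofs are in the appendices.

**Theorem 4.1 (Separation).** *Let the samples come from $p_O$ in Example 3.3.*

*(a) For every $O$, use $\mathcal K_{\rm diag}$ with any regularizer at level $\lambda=\delta^{13}/d^2$. If $M\ge Cd^2\delta^{-15}\log d$, then with probability at least $1-\delta$,*
$$\|\hat s^g-s\|_\rho^2\le C(\delta+1/d)\,\mathcal I.$$

*(b) Let $O$ be Haar distributed. For every linear energy model of order $r$ with $N$ features and every even $K\ge2$,*
$$\mathbb E\min_{v\in\mathcal S}\frac{\|v-s\|_\rho^2}{\mathcal I}\ \ge\ 1-CK^5\delta-CNd\,\delta^{-24}\Big(\frac{3M}{\delta^{11}}\Big)^{r}\Big(\frac{8K}{d}\Big)^{K/4},$$
*where $C$ is an absolute constant.*

Take $\delta=d^{-6\alpha}$, and let $K$ be the largest even integer at most $d^\alpha/16$. This gives the following.

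**Corollary 4.2.** *Fix $\alpha\in(0,1]$ and $r$, and let $d$ be large. With $d^{2+91\alpha}$ samples, the diagonal estimators, including Stein and SSGE, have relative error $O(d^{-\alpha})$ with probability tending to one. Every linear energy model with $NM^r\le\exp(d^\alpha/100)$ has expected relative error $1-O(d^{-\alpha})$.*

The case $\alpha=1$ is the statement in the abstract. For small $\alpha$, nearly quadratic sample size is separated from superpolynomial sample size. For a rotation-invariant kernel the expected error does not depend on $O$, so the lower bound holds for every rotation.

*Proof outline.* Most of the score of $q$ is captured by a vertical field proportional to the residual $z_2-z_1^2/\delta$. This field is quadratic. A gradient field with the same effect needs an energy proportional to the *square* of the residual, and the quartic term of that energy is too large on the background. We show that no polynomial energy of degree $K\ll\delta^{-1/5}$ avoids this obstruction.

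A useful energy must therefore have a high-degree component on most of the hidden planes. These components are nearly orthogonal for different planes. Rejection sampling places $\mathcal S$ inside a moderately larger space that is independent of a given plane, and a dimension count finishes the proof. $\square$

Next we describe both estimators on all regular distributions. For $\ell\ge0$, put
$$\mathcal V_\ell^{\rm diag}=\mathcal P_\ell^d,\qquad\mathcal V_\ell^{\rm cf}=\nabla\mathcal P_{\ell+1}+\mathbb R\,x,\qquad\mathcal E_\ell=\min_{v\in\mathcal V_\ell}\|v-s\|_\rho^2.$$

**Theorem 4.3 (Learning curves).** *Fix $\kappa$, $\ell$ and either kernel in (3). Let $p=p_d$ be $\kappa$-regular, and let $d\to\infty$ with $M\ll d^{\ell+1}$.*

*(a) We have $\inf_g\|\hat s^g-s\|_\rho^2\ge\mathcal E_\ell-o_P(d)$. The infimum runs over all $g$ with $\sup_\sigma|\sigma g(\sigma)|\le D$ and $|g(0)|\le DM$.*

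*(b) If $(\log d)/M\ll\lambda\ll d^{-\ell}$, then every regularizer at level $\lambda$ gives*
$$\|\hat s^g-s\|_\rho^2=\mathcal E_\ell+o_P(d).$$

The kernel thus determines the plateau, and the regularization scheme does not. Let $\Sigma$ be the covariance of $\rho$. The identities $\mathbb Es=0$ and $\mathbb E[s\,x^{\mathsf T}]=-I_d$ give the first two rows of Table 1. For $\ell\ge1$ we have $\mathcal V_\ell^{\rm cf}\subset\mathcal V_\ell^{\rm diag}$, which gives the third.

*Table 1. Error up to $o_P(d)$ for a regular distribution.*

| Sample size | Diagonal | Curl-free |
|---|---|---|
| $\log d\ll M\ll d$ | $\mathcal I$ | $\mathcal I-d^2/\operatorname{tr}\Sigma$ |
| $d\log d\ll M\ll d^2$ | $\mathcal I-\operatorname{tr}\Sigma^{-1}$ | $\mathcal I-\operatorname{tr}\Sigma^{-1}$ |
| $d^\ell\log d\ll M\ll d^{\ell+1}$, $\ell\ge2$ | $\mathcal E^{\rm diag}_\ell$ | $\mathcal E_\ell^{\rm cf}\ge\mathcal E_\ell^{\rm diag}$ |

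The gap in the last row can be nearly all of $\mathcal I$. To see this, fix $K>4(\ell+3)$ in Theorem 4.1 and then take a small constant $\delta$.

**Remark 4.4 (Earlier experiments).** The autoencoder experiments of Zhou et al. (2020, Table 2) use minibatches of size 64. The advantage of KEF over Stein in log-likelihood is 0.1, 1.2, 10.0 and 22.0 at $d=8,32,64,128$. This agrees with a transition at $M\asymp d$, although those distributions are not known to be regular. Table 1 attributes such an advantage to having fewer samples than dimensions.

**Remark 4.5 (Scope).** Theorem 4.3(a) covers spectral cut-off and truncated Tikhonov at every $\lambda>0$, even when $\lambda$ depends on the data. It covers the other regularizers for $\lambda\ge1/M$. It makes no claim when $|g(0)|\gg M$, and we do not determine the curve inside the transition windows. Theorem 4.1(b) has neither restriction.

Finally, we drop regularity. Let $\tilde k(x,y)=\int t\,e^{-(1+2/d)t|x-y|^2/(2d)}\mu(dt)$. If $k$ is Gaussian, then $\tilde k$ is Gaussian with almost the same bandwidth.

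**Theorem 4.6 (Largest saving).** *Let $p$ have finite Fisher information. Let $R$ be the expected error of $\mathcal K_{\rm cf}$ with $M$ samples and a regularizer at any level in $[1/M,1]$. For $\varepsilon\in(0,1)$, use the diagonal kernel $\tilde kI_d$ with Tikhonov regularization at level $c\varepsilon/(dM)$ and*
$$M'\ge C\varepsilon^{-4}\,dM\log(2dM)$$
*samples. Its error is at most $R+\varepsilon(\mathcal I+d)$ with probability at least $1-\varepsilon$.*

The first row of Table 1, with a Gaussian density and a Gaussian kernel, shows that the factor $d$ is needed up to logarithms for this range of regularizers.

## 5 Conclusion

The gradient constraint is always true of a score, but a linear space of gradients can approximate the score far worse than a linear space of vector fields. For the radial kernels and regularization levels studied here, the constraint saves at most about a factor $d$, and on regular distributions it improves only the first plateau. In the other direction, it can cost an exponential factor for every curl-free kernel. Our lower bound does not cover energy models that learn their features from the whole sample, and we have not optimized the polynomial exponents.

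## A Error Bounds

In this appendix, $\mathcal K$ is $\mathcal K_{\rm diag}$, $\mathcal K_{\rm cf}$ or $\tilde kI_d$. Differentiating the kernel at $x=y$ gives $\|\xi_x\|_{\mathcal H}^2\le Cd$. Write $\mathcal K_x=\mathcal K(\cdot,x)$, $L=\mathbb E\hat L$ and $\zeta=\mathbb E\xi_x$. Elements of $\mathcal H$ are bounded and have bounded derivatives, so integration by parts gives $\langle v,s\rangle_\rho=-\langle v,\zeta\rangle_{\mathcal H}$. Hence $s_\lambda=-(L+\lambda)^{-1}\zeta$ attains
$$\mathcal A(\lambda)=\min_{u\in\mathcal H}\big(\|u-s\|_\rho^2+\lambda\|u\|_{\mathcal H}^2\big)\le\mathcal I.$$

**Lemma A.1.** *Let $g$ be a regularizer at level $\lambda$, let $\varepsilon\in(0,1)$, and suppose $\lambda M\ge C\log(2d/(\lambda\varepsilon))$. With probability at least $1-\varepsilon$,*
$$\|\hat s^g-s_\lambda\|_\rho^2\le C\lambda\|s_\lambda\|_{\mathcal H}^2+\frac{C(\mathcal I+d)}{\varepsilon\lambda M}.$$
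*For Tikhonov regularization the first term can be omitted.*

*Proof.* We use the following consequence of the operator Bernstein inequality (Minsker, 2017). If $Y_m$ are i.i.d. operators with $0\preceq Y_m\preceq1/\lambda$ and $\mathbb EY_1\preceq1$, then
$$\mathbb P\Big(\Big\|\frac1M\sum_mY_m-\mathbb EY_1\Big\|>\frac12\Big)\le C(1+\operatorname{tr}\mathbb EY_1)e^{-c\lambda M}.$$
Take $Y_m=(L+\lambda)^{-1/2}\mathcal K_{x^m}\mathcal K_{x^m}^*(L+\lambda)^{-1/2}$, whose trace is at most $d/\lambda$. With probability at least $1-\varepsilon/2$ we obtain $L+\lambda\preceq2(\hat L+\lambda)$.

The vector $\Delta=\hat\zeta+(\hat L+\lambda)s_\lambda$ is the centered average of the $\xi_{x^m}+\mathcal K_{x^m}s_\lambda(x^m)$. Since $\|s_\lambda\|_\rho^2\le4\mathcal I$, we have $\mathbb E\|\Delta\|_{\mathcal H}^2\le C(\mathcal I+d)/M$. Moreover,
$$\hat s^g-s_\lambda=\big[g(\hat L)(\hat L+\lambda)-1\big]s_\lambda-g(\hat L)\Delta.$$
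Multiply by $(\hat L+\lambda)^{1/2}$. By (2), the two terms then have norms at most $C\sqrt\lambda\|s_\lambda\|_{\mathcal H}$ and $C\|\Delta\|_{\mathcal H}/\sqrt\lambda$. The first vanishes for Tikhonov regularization. Since $\|u\|_\rho=\|L^{1/2}u\|_{\mathcal H}$, Markov's inequality completes the proof. $\square$

**Lemma A.2.** *There is a random variable $\Xi$ with $\mathbb E\Xi\le CM(\mathcal I+d)$ and the following property. Whenever $(\sigma+1/M)|g(\sigma)|\le D'$ on the spectrum of $\hat L$, we have $\|\hat s^g\|_{\mathcal H}^2\le2D'^2\Xi$.*

*Proof.* Let $Sv=(v(x^m))_m$, so that $\hat L=S^*S/M$, and let $\mathbf s=(s(x^m))_m$. The vector $\Delta_0=\hat\zeta+S^*\mathbf s/M$ is an average of centered i.i.d. terms, so $\mathbb E\|\Delta_0\|_{\mathcal H}^2\le C(\mathcal I+d)/M$. We have
$$\hat s^g=g(\hat L)S^*\mathbf s/M-g(\hat L)\Delta_0,\qquad\|g(\hat L)S^*/M\|\le D',\qquad\|g(\hat L)\|\le D'M.$$
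Take $\Xi=|\mathbf s|^2+M^2\|\Delta_0\|_{\mathcal H}^2$. $\square$

**Proof of Theorem 4.6.** Let $n_t$ be the density of $N(0,tI_d/d)$, and let $t'=(1+2/d)t$. The spectral densities of $\mathcal K_{\rm cf}$ and $\tilde k$ are $\int d\,\omega\omega^{\mathsf T}n_t(\omega)\mu(dt)$ and $\int t\,n_{t'}(\omega)\mu(dt)$. With $y=d|\omega|^2/t$,
$$\frac{d|\omega|^2n_t(\omega)}{t\,n_{t'}(\omega)}=(1+2/d)^{d/2}\,y\,e^{-y/(d+2)}\le d+2.$$
Thus $\mathcal K_{\rm cf}\preceq(d+2)\tilde kI_d$. Every field in the curl-free RKHS therefore lies in the diagonal one, with squared norm at most $d+2$ times as large.

Insert the curl-free estimator into the definition of $\mathcal A$ for $\tilde kI_d$, and take expectations. For $\lambda=c\varepsilon/(dM)$, Lemma A.2 gives $\mathcal A(\lambda)\le R+\varepsilon(\mathcal I+d)/2$. With $M'$ samples, Lemma A.1 gives $\|\hat s-s_\lambda\|_\rho\le\varepsilon\sqrt{\mathcal I+d}/6$ with probability at least $1-\varepsilon$. The result follows from $\|s_\lambda-s\|_\rho^2\le\mathcal A(\lambda)\le\mathcal I$. $\square$

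**Features of the radial kernel.** Put $a(x)=|x|^2/(2d)$. Expanding the exponential gives $k=\sum_{j\ge0}k_j$, where
$$k_j(x,y)=\frac{(x\cdot y/d)^j}{j!}\int t^je^{-t(a(x)+a(y))}\mu(dt).$$
Hence the scalar RKHS $\mathcal H_k$ consists of the functions
$$f(x)=\sum_jd^{-j/2}\big\langle T_j(a(x)),x^{\otimes j}\big\rangle,\qquad T_j(a)=\int\sqrt{t^j/j!}\;e^{-ta}h_j(t)\,\mu(dt).\tag{4}$$
Here $h_j$ takes values in symmetric $j$-tensors, and $\|f\|_k^2$ is the least value of $\sum_j\|h_j\|_{L^2(\mu)}^2$. The diagonal RKHS is $\mathcal H_k^d$. The curl-free RKHS is $\{\sqrt d\,\nabla f:f\in\mathcal H_k\}$, with norm the least possible $\|f\|_k$.

For a polynomial $P$, define $\|P\|_*^2=\sum_jd^j|\nabla^jP(0)|^2$. Let $W(a)=\int_{t\ge1}e^{-ta}\mu(dt)$. Taking $h_j(t)=\sqrt{d^j/(j!\,t^j)}\,\mathbf 1_{t\ge1}\nabla^jP(0)$ in (4) shows that
$$\|W(a)P\|_k\le\|P\|_*.\tag{5}$$
Both $W$ and $W'$ are bounded and Lipschitz on $[0,\infty)$. Since $\mu$ has mean one, $\mu([1,\infty))>0$, so both are bounded away from zero on bounded intervals.

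## B Proof of Theorem 4.1

Let $s_q$ and $\mathcal I_q$ be the score and Fisher information of $q$. For $\sigma^2\le1/2$, the density of $N(b,\sigma^2I_2)$ is at most $\sigma^{-2}e^{|b|^2}\gamma_2$. Therefore
$$\eta\gamma_2\le q\le B\gamma_2,\qquad B=2\delta^{-10}.\tag{6}$$

### B.1 The Planar Distribution

**Lemma B.1.** *We have $\mathcal I_q\ge c\delta^{-10}$. The field $u(z)=\big(0,-\delta^{-10}(z_2-z_1^2/\delta)\big)$ satisfies*
$$\|u-s_q\|_q^2\le C\delta\,\mathcal I_q,\qquad\mathbb E_q(1+|z|^4)|u|^2\le C\delta^{-10}.$$

*Proof.* The law of $(\delta^2T,\delta^3T^2+\delta^5Z_2)$ has Fisher information $\delta^{-10}+4\delta^{-8}\mathbb ET^2+\pi^2\delta^{-4}$. Fisher information is convex and does not increase under convolution. Hence $\mathcal I_q\le\delta^{-10}(1+C\delta^2)$.

Under $q_0$, the residual $z_2-z_1^2/\delta$ equals $\delta^5Z_2-2\delta^6TZ_1-\delta^9Z_1^2$. Under $\gamma_2$, its second moment is $1+3\delta^{-2}$. Thus
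$$\|u\|_q^2\le\delta^{-10}(1+C\delta^2)+4\eta\delta^{-22}\le\delta^{-10}(1+C\delta).$$
The same two expressions give the weighted bound. Finally, $\langle u,s_q\rangle_q=-\mathbb E_q\operatorname{div}u=\delta^{-10}$. Cauchy–Schwarz gives the lower bound on $\mathcal I_q$, and expanding $\|u-s_q\|_q^2$ gives the remaining claim. $\square$

**Lemma B.2.** *Every polynomial $f$ of degree at most $K$ on $\mathbb R^2$ satisfies*
$$\langle\nabla f,s_q\rangle_q^2\le\theta\,\mathcal I_q\|\nabla f\|_q^2,\qquad\theta=\min(1,CK^5\delta).$$

*Proof.* Normalize $\|\nabla f\|_q=1$. Then $\|\nabla f\|_{\gamma_2}\le\delta^{-13/2}$ and $\|\nabla f\|_{q_0}^2\le2$.

For a polynomial $P$ of degree less than $K$, the Hermite expansion gives $\|\partial_iP\|_{\gamma_2}\le\sqrt K\|P\|_{\gamma_2}$. Cramér's inequality bounds each orthonormal Hermite polynomial by $Ce^{t^2/4}$, so also $|P(z)|\le CKe^{|z|^2/4}\|P\|_{\gamma_2}$. Put $F(z)=\mathbb Ef(z+\delta^5Z)$. On the unit disc, all derivatives of $F$ of orders one to four are therefore bounded by
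$$\Lambda=CK^{5/2}\delta^{-13/2}.$$

Let subscripts denote derivatives at the origin. For $|t|\le1$ and $i=1,2$, Taylor's formula gives
$$\partial_iF(\delta^2t,\delta^3t^2)=F_i+\delta^2F_{i1}t+\big(\delta^3F_{i2}+\tfrac12\delta^4F_{i11}\big)t^2+\delta^5F_{i12}t^3+O(\Lambda\delta^6).$$
By Jensen's inequality, the left side has second moment at most 2 at $t=T$. All norms on cubics are equivalent, and $\Lambda\delta^6\ge1$. Hence each of the four coefficients is $O(\Lambda\delta^6)$.

The case $i=1$ gives $|F_{11}|\le C\Lambda\delta^4$ and $|F_{112}|\le C\Lambda\delta$. The case $i=2$ gives $|F_{22}+\frac12\delta F_{211}|\le C\Lambda\delta^3$. Because the field is a gradient, $F_{211}=F_{112}$. Thus $|F_{22}|\le C\Lambda\delta^2$.

The Laplacian of $F$ varies by $O(\Lambda\delta^2)$ along the arc, so
$$|\mathbb E_{q_0}\Delta f|=|\mathbb E\Delta F(\delta^2T,\delta^3T^2)|\le C\Lambda\delta^2.$$
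Also $\eta|\mathbb E_{\gamma_2}\Delta f|=\eta|\mathbb E_{\gamma_2}z\cdot\nabla f|\le\sqrt{2\eta}$. Therefore $\langle\nabla f,s_q\rangle_q^2=(\mathbb E_q\Delta f)^2\le CK^5\delta^{-9}$. Lemma B.1 gives the claim with $CK^5\delta$, and Cauchy–Schwarz gives it with $1$. $\square$

### B.2 The Upper Bound

The kernel is rotation invariant, so take $O=I_d$ and write $x=(z^1,\dots,z^n,y)$. We have $\mathcal I=n\mathcal I_q+d-2n\ge cd\delta^{-10}$. By Lemma B.1, the field $U=(u(z^1),\dots,u(z^n),0)$ has error at most $C\delta\mathcal I$.

Let $\bar a=\mathbb Ea(x)\le1$ and $\tilde U=W(a)U/W(\bar a)$. By (5),
$$\|\tilde U\|_{\mathcal H}^2\le Cn\delta^{-20}(d+d^2\delta^{-2})\le Cd^2\delta^{-12}\mathcal I.$$
For each $i$, the variable $a-\bar a$ is the sum of $(|z^i|^2-\mathbb E|z^i|^2)/(2d)$ and a centered variable independent of $z^i$ with variance at most $C/d$. The weighted bound in Lemma B.1 gives
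$$\|\tilde U-U\|_\rho^2\le C\sum_i\mathbb E(a-\bar a)^2|u(z^i)|^2\le C\mathcal I/d.$$
Hence $\mathcal A(\delta^{13}/d^2)\le C(\delta+1/d)\mathcal I$. Lemma A.1 with $\varepsilon=\delta$ proves part (a).

### B.3 The Lower Bound

Use the coordinates $O^{\mathsf T}x=(z^1,\dots,z^n,y)$. For $v=\nabla f\in\mathcal S$, define the planar field
$$v_i(z)=\mathbb E_\rho[\nabla_{z^i}f\mid z^i=z].$$
The blocks are independent, so $v_i$ is the gradient of $\mathbb E_\rho[f\mid z^i=z]$. By (6) and the Gaussian Poincaré inequality, this function lies in $W^{1,2}(\gamma_2)$. Jensen's inequality gives $\sum_i\|v_i\|_q^2\le\|v\|_\rho^2$.

Split $v_i=v_i^{<}+v_i^{\ge}$ in $L^2(\gamma_2)$ into Hermite degrees below $K$ and at least $K$. Differentiation lowers the Hermite degree by one, so $v_i^<$ is the gradient of a polynomial of degree at most $K$. Put
$$\tau_i=\sup\{\|v_i^\ge\|_{\gamma_2}^2:\ v\in\mathcal S,\ \|v\|_\rho\le1\}.$$
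Call block $i$ *bad* if $\tau_i>\delta/(Bn)$, and let $n_{\rm bad}$ be the number of bad blocks.

*Step 1: the other blocks contribute little.* Let $\|v\|_\rho\le1$. If $i$ is not bad, then $\|v_i^\ge\|_q\le\sqrt{\delta/n}$ by (6). Lemma B.2 gives
$$|\langle v_i,s_q\rangle_q|\le\sqrt{\mathcal I_q}\,\big(\sqrt\theta\,\|v_i\|_q+2\sqrt{\delta/n}\big).$$
Apply Cauchy–Schwarz to the bad blocks and to the Gaussian coordinates. Summing,
$$\langle v,s\rangle_\rho\le\sqrt{n\mathcal I_q}\,\big(\sqrt\theta+2\sqrt\delta+\sqrt{n_{\rm bad}/n}\big)+\sqrt d.$$
The supremum of the left side is the norm of the projection of $s$ onto $\mathcal S$. Since $d\le C\delta\mathcal I$, we obtain
$$\min_{v\in\mathcal S}\|v-s\|_\rho^2/\mathcal I\ge1-CK^5\delta-Cn_{\rm bad}/n.\tag{7}$$

*Step 2: a space independent of one plane.* Fix $i$, and condition on the columns of $O$ belonging to the other $n-1$ planar blocks. Their orthogonal complement $E$ has dimension $d'=d-2n+2\ge d/2$. The two columns $V$ of block $i$ form a uniform orthonormal pair in $E$. We have
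$$\rho=\frac{q}{\gamma_2}(V^{\mathsf T}x)\cdot(\rho'\otimes\gamma_E),$$
where $\rho'$ is a fixed law on $E^\perp$ and $\gamma_E$ is the standard Gaussian on $E$.

Draw i.i.d. proposals from $\rho'\otimes\gamma_E$, independently of $V$. Accept a proposal $x$ with probability $(q/\gamma_2)(V^{\mathsf T}x)/B$. The first $M$ accepted points have the law of our sample, and the expected number of proposals used is $BM$. With probability at least $1-\delta$, it suffices to use the first
$$M_0=\lceil BM/\delta\rceil\le3M\delta^{-11}$$
proposals. Let $\mathcal S_0$ be the hypothesis space built from all of these $M_0$ points, whether accepted or not. It is independent of $V$, has dimension at most $NM_0^r$, and contains $\mathcal S$ with probability at least $1-\delta$.

*Step 3: counting dimensions.* For $v\in\mathcal S_0$, let $\bar v\in L^2(\gamma_E;\mathbb R^d)$ be its integral against $\rho'$. Let $Q$ be the orthogonal projection onto the space of these $\bar v$. It is independent of $V$ and has rank at most $NM_0^r$.

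Let $\Pi_V$ be the orthogonal projection onto functions of $V^{\mathsf T}x$ that contain only Hermite degrees at least $K$. Then
$$v_i^\ge(V^{\mathsf T}x)=V^{\mathsf T}(\Pi_V\bar v)(x),\qquad\|\bar v\|_{\gamma_E}^2\le\eta^{-1}\|v\|_\rho^2.$$
Whenever $\mathcal S\subset\mathcal S_0$, it follows that $\tau_i\le\eta^{-1}\operatorname{tr}(Q\Pi_V)$.

Let $V'$ be an independent copy of $V$. On Hermite degree $j\ge K$, the operator $\Pi_V$ acts as $(VV^{\mathsf T})^{\otimes j}$. Hence
$$\|\mathbb E\Pi_V\|^2=\|\mathbb E\,\Pi_V\Pi_{V'}\|\le\mathbb E\|V^{\mathsf T}V'\|_{\rm op}^K\le(4K/d')^{K/2}.$$
For the last inequality, each of the four entries of $V^{\mathsf T}V'$ has $K$-th moment at most $(K-1)!!/d'^{K/2}\le(K/d')^{K/2}$. Independence now gives
$$\mathbb E\operatorname{tr}(Q\Pi_V)\le NM_0^r(8K/d)^{K/4}.$$
By Markov's inequality,
$$\mathbb P(i\text{ is bad})\le\delta+\frac{Bn}{\eta\delta}\,NM_0^r\Big(\frac{8K}d\Big)^{K/4}.$$
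Since $B/(\eta\delta)=2\delta^{-24}$, taking expectations in (7) proves part (b). $\square$

## C Proof of Theorem 4.3

The kernels and the spaces $\mathcal V_\ell$ are translation invariant, so assume $\mathbb Ex=0$. Regularity and integration by parts give $\mathcal I\le\kappa d$ and $d/\kappa\le\mathbb E|x|^2\le\kappa d$. Put $\bar a=\mathbb Ea(x)$ and $\tau=\sqrt d\,(a-\bar a)$.

Under a Poincaré inequality, Lipschitz functions have exponential tails (Bakry et al., 2014, Section 4.4). Hence, for independent $x,y\sim\rho$, the variables
$$|x|/\sqrt d,\qquad|s(x)|/\sqrt d,\qquad\tau(x),\qquad x\cdot y/\sqrt d\tag{8}$$
have moments of every fixed order bounded uniformly in $d$.

### C.1 Polynomials

Polynomials here may take values in any Euclidean space. Constants may also depend on their degree.

**Lemma C.1.** *If $P$ has degree at most $j$, then*
$$\|\nabla P\|_\rho\le C\|P\|_\rho,\qquad\|P\|_{L^4(\rho)}\le C\|P\|_\rho,\tag{9}$$
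$$\|P\|_*\le Cd^{j/2}\|P\|_\rho,\qquad\|\nabla^iP\|_\rho\le Cd^{-i/2}\|P\|_*.\tag{10}$$

*Proof.* For scalar $P$, put $\mathcal LP=\Delta P+s\cdot\nabla P$. Integration by parts gives
$$\|\nabla P\|_\rho^2\le\|P\|_\rho\|\mathcal LP\|_\rho,\qquad\|\mathcal LP\|_\rho^2\le\|\nabla^2P\|_\rho^2+\kappa\|\nabla P\|_\rho^2.$$
Induction on $j$ yields $\|\nabla P\|_\rho^2\le\kappa j\|P\|_\rho^2$. Summing over coordinates handles vector values.

The Poincaré inequality for $|P|^2$ gives $\|P\|_{L^4}^2\le\|P\|_\rho^2+4\kappa\|\nabla P\|_{L^4}^2$. A second induction proves the rest of (9).

Taylor's formula gives
$$|\nabla^iP(0)|\le\sum_{m\le j-i}|\nabla^{i+m}P(x)|\,|x|^m,\qquad|\nabla^iP(x)|\le\sum_{m\le j-i}|\nabla^{i+m}P(0)|\,|x|^m.$$
Take expectations in the first inequality and $L^2$ norms in the second. Together with (8) and (9), this proves (10). $\square$

Let $T$ be a possibly vector-valued symmetric $j$-tensor. We write $P_T$ for its *Appell polynomial*, the unique polynomial with $\nabla^jP_T=T$ and $\mathbb E\nabla^iP_T=0$ for $i<j$. Repeated use of the Poincaré inequality gives $\|P_T\|_\rho\le C|T|$. Subtracting from a polynomial $P$ the Appell polynomials of $\mathbb E\nabla^iP$, $i\le m$, gives in the same way
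$$\operatorname{dist}_\rho(P,\mathcal P_m)\le C\|\nabla^{m+1}P\|_\rho\le Cd^{-(m+1)/2}\|P\|_*.\tag{11}$$

### C.2 The Kernel Matrix and the Hypothesis Space

Write $\mathcal K=\sum_j\mathcal K_j$, where $\mathcal K_j$ is $k_jI_d$ or $d\,\nabla_x\nabla_y^{\mathsf T}k_j$. Each term is positive semidefinite. In the curl-free case,
$$\mathcal K_j(x,y)=\int t\,G_j\big(\sqrt{t/d}\,x,\sqrt{t/d}\,y\big)\mu(dt),$$
where, with $w=x\cdot y$,
$$G_j(x,y)=\frac{e^{-(|x|^2+|y|^2)/2}}{j!}\Big[jw^{j-1}(I_d-xx^{\mathsf T}-yy^{\mathsf T})+j(j-1)w^{j-2}yx^{\mathsf T}+w^jxy^{\mathsf T}\Big].$$
We have $\sum_{j\ge J}|w|^{j-2}/(j-2)!\le|w|^{J-2}e^{|w|}$ and $|w|\le(|x|^2+|y|^2)/2$. For either kernel and fixed $J\ge2$, these give
$$\sum_{j\ge J}\|\mathcal K_j(x,y)\|_{\rm op}\le C(1+a(x)+a(y))^3\,|x\cdot y/d|^{J-2}.\tag{12}$$

**Lemma C.2.** *If $M\le d^{\ell+1}$, then with probability tending to one, every nonzero eigenvalue of $\hat L$ is at least $c/M$.*

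*Proof.* By (8) and a union bound, with probability tending to one,
$$\frac1{2\kappa}\le\frac{|x^m|^2}d\le2\kappa,\qquad\frac{|x^m\cdot x^{m'}|}d\le d^{-1/4}\quad(m\ne m').$$
Choose $t_1$ with $\mu([1,t_1])>0$, and fix an integer $J\ge\max(2\kappa t_1+1,4\ell+7)$. With $w=|x|^2$, the eigenvalues of $G_J(x,x)$ are $e^{-w}w^{J-1}/J!$ times $J$ and $(J-w)^2$. Hence the diagonal blocks of the Gram matrix of $\mathcal K_J$ are at least $cI_d$. The same is immediate for the diagonal kernel.

By (12), the norms of the off-diagonal blocks in each row sum to at most $CMd^{-(J-2)/4}=o(1)$. The Gram matrix of $\mathcal K$ is therefore bounded below by a positive constant. Its eigenvalues are the nonzero eigenvalues of $M\hat L$. $\square$

Radial kernels also contain polynomials multiplied by powers of $|x|^2$. To account for them, define
$$\mathcal Q_m=\sum_{i=0}^m|x|^{2i}\mathcal P_{m-i},\qquad\mathcal W_\ell^{\rm diag}=\mathcal Q_\ell^d,\qquad\mathcal W_\ell^{\rm cf}=\nabla\mathcal Q_{\ell+1}.$$

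**Lemma C.3.** *(i) For each $v\in\mathcal V_\ell$ there is $u\in\mathcal H$ with*
$$\|u-v\|_\rho\le Cd^{-1/2}\|v\|_\rho,\qquad\|u\|_{\mathcal H}\le Cd^{\ell/2}\|v\|_\rho.$$
*(ii) Every $u\in\mathcal H$ satisfies $\operatorname{dist}_\rho(u,\mathcal W_\ell)\le Cd^{-(\ell+1)/2}\|u\|_{\mathcal H}$.*

*Proof.* (i) For the diagonal kernel take $u=W(a)v/W(\bar a)$. The first bound follows from (8) and (9), and the second from (5) and (10).

For the curl-free kernel, first let $v=\nabla F$ with $F\in\mathcal P_{\ell+1}$ centered, so that $\|F\|_\rho\le C\|v\|_\rho$. Take $u=\nabla(W(a)F)/W(\bar a)$. Then $\|u\|_{\mathcal H}\le Cd^{-1/2}\|F\|_*$, and the additional term $FW'(a)x/d$ has $L^2$ norm at most $Cd^{-1/2}\|F\|_\rho$.

It remains to treat $v=x$ when $\ell=0$. This field is orthogonal to the constants. Take $u=W'(a)x/W'(\bar a)$, which has RKHS norm at most $C\sqrt d$ by (5) and satisfies $\|u-x\|_\rho\le C$.

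(ii) Set $J=2\ell+4$, and represent the coordinates or the potential of $u$ by (4) with least norm. By (8) and (12), the integral operator of $\sum_{j\ge J}\mathcal K_j$ has norm at most $Cd^{-(J-2)/2}=Cd^{-\ell-1}$. The terms $j\ge J$ thus contribute at most $Cd^{-(\ell+1)/2}\|u\|_{\mathcal H}$ to $\|u\|_\rho$.

Now consider the terms $j<J$ of a scalar $f$ with $\|f\|_k=1$. By Cauchy–Schwarz, each fixed derivative of $T_j$ is bounded on $[0,\infty)$. Expanding at $\bar a$ writes the sum of these terms as
$$\sum_{i<J}(a-\bar a)^iF_i(x)+R(x).$$
Here $F_i\in\mathcal P_{J-1}$ satisfies $\|F_i\|_*\le C$, and
$$|R|+\sqrt d\,|\nabla R|\le C|a-\bar a|^{J-1}(1+a)^J.$$
The right side has $L^2$ norm at most $Cd^{-(J-1)/2}$, which is small enough.

For a given $m$, replace $F_i$ by its nearest point in $\mathcal P_{m-i}$, or by zero if $i>m$. The resulting sum lies in $\mathcal Q_m$. By (8)–(11), the change is a polynomial of $L^2$ norm at most $Cd^{-(m+1)/2}$. By (9), its gradient obeys the same bound. For the diagonal kernel, take $m=\ell$ and sum over coordinates. For $u=\sqrt d\,\nabla f$, take $m=\ell+1$. $\square$

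### C.3 Radial Factors Do Not Help

The space $\mathcal W_\ell$ is in general larger than $\mathcal V_\ell$. We show that the difference is of no use for approximating a Lipschitz score.

**Lemma C.4.** $\operatorname{dist}_\rho^2(s,\mathcal W_\ell)\ge\mathcal E_\ell-o(d)$.

*Proof.* It suffices to prove the inequality, divided by $d$, in the limit along an arbitrary nonprincipal ultrafilter. All objects below are sequences indexed by $d$, and all limits are along this ultrafilter.

Call a polynomial *bounded* if its degree and $L^2$ norm are bounded. By (9), products and derivatives of bounded polynomials are bounded. Call a bounded polynomial field $v$ *diffuse* if $\mathbb E\|\nabla v\|_{\rm op}^4\to0$.

Let $\mathcal M$ be the set of fields $u$ with the following property. For every $\varepsilon>0$ there is a sum $u'=\sum_ih_iv_i$, with a fixed finite number of terms, such that

- each $h_i$ is a bounded scalar polynomial;
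- each $v_i$ is a diffuse field in $\mathcal V_\ell$;
- $\lim\rho(|u-u'|>\varepsilon)\le\varepsilon$.

This is a linear space. It is closed under multiplication by bounded scalar polynomials, and under approximation in the seminorm $\lim\|\cdot\|_\rho$.

*Step 1: every $u\in\mathcal M$ satisfies $\lim\|u-s/\sqrt d\|_\rho^2\ge\lim\mathcal E_\ell/d$.*

Take $u'$ as above, and put $v_0=s/\sqrt d$ and $h_0=-1$. Then $\|\nabla v_0\|_{\rm op}\le\kappa/\sqrt d$, and all the $v_i$ are bounded in $L^4$. Hence
$$\operatorname{Var}(v_i\cdot v_j)\le2\kappa\,\mathbb E\big[\|\nabla v_i\|_{\rm op}^2|v_j|^2+\|\nabla v_j\|_{\rm op}^2|v_i|^2\big]\to0.$$
It follows that
$$|u'(x)-v_0(x)|^2=\sum_{i,j\ge0}h_i(x)h_j(x)\langle v_i,v_j\rangle_\rho+o_P(1).$$
For each fixed $x$, the sum is the squared $L^2$ distance from $v_0$ to an element of $\mathcal V_\ell$. It is therefore at least $\mathcal E_\ell/d$. Letting $\varepsilon\to0$ proves the claim.

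*Step 2: a criterion for being diffuse.*

Let $T$ be a bounded $\mathbb R^d$-valued symmetric $j$-tensor, $j\ge1$. A *flattening* of $T$ is the matrix whose columns are indexed by $i$ of the $j$ input indices, for some $1\le i\le j$, and whose rows are indexed by all remaining indices. We claim that $P_T$ is diffuse if every flattening tends to zero in operator norm.

For a matrix polynomial $H$, put $\Phi(H)=(\mathbb E|HH^{\mathsf T}|^2)^{1/2}$. Let $H_{\rm r}$ and $H_{\rm c}$ be the horizontal and vertical concatenations of $\partial_1H,\dots,\partial_dH$. If $\mathbb EH=0$, the Poincaré inequality gives
$$\mathbb EHH^{\mathsf T}\preceq\kappa\,\mathbb EH_{\rm r}H_{\rm r}^{\mathsf T},$$
$$\mathbb E|HH^{\mathsf T}-\mathbb EHH^{\mathsf T}|^2\le4\kappa\,\mathbb E\operatorname{tr}(H^{\mathsf T}H\,H_{\rm c}^{\mathsf T}H_{\rm c})\le4\kappa\,\Phi(H)\Phi(H_{\rm c}).$$
The first line implies $|\mathbb EHH^{\mathsf T}|^2\le\kappa\Phi(H)\Phi(H_{\rm r})$. Adding, we get
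$$\Phi(H)\le\kappa\Phi(H_{\rm r})+4\kappa\Phi(H_{\rm c}).$$
Apply this $j-1$ times, starting from $H=\nabla P_T$. Every matrix to which it is applied is centered, and the final matrices are flattenings $F$ of $T$. Since $\Phi(F)\le\|F\|_{\rm op}|T|\to0$, the claim follows.

*Step 3: bounded polynomial fields lie in $\mathcal M$.*

Let $\mathcal U_j$ be $\mathcal P_j^d$ in the diagonal case and $\nabla\mathcal P_{j+1}$ in the curl-free case. We show by induction on $j\le\ell$ that its bounded elements lie in $\mathcal M$. Constant fields are diffuse, which settles $j=0$.

For $j\ge1$, define *product fields* as follows, with $1\le i\le j$ and bounded factors. In the diagonal case they are the fields $hw$ with $h\in\mathcal P_i$ and $w\in\mathcal P_{j-i}^d$. In the curl-free case they are the fields $\nabla(hw)=h\nabla w+w\nabla h$ with $h\in\mathcal P_i$ and $w\in\mathcal P_{j+1-i}$. Product fields lie in $\mathcal U_j$, and by induction they lie in $\mathcal M$.

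Let $\mathbb T=\{\nabla^jv:v\in\mathcal U_j\}$. For $T\in\mathbb T$ we have $P_T\in\mathcal U_j$. Bounded sequences in $\mathbb T$, modulo null sequences, form a Hilbert space under the limiting inner product. For bounded $v\in\mathcal U_j$, decompose
$$\nabla^jv=T_1+T_2,$$
where $T_1$ lies in the closed span of the $j$-th derivatives of product fields, and $T_2$ is orthogonal to that span.

The $j$-th derivative of a product field is a fixed positive multiple of the projection onto $\mathbb T$ of $S'\otimes S$, where $S'$ and $S$ are the top derivatives of $w$ and $h$. Appell polynomials realize all bounded $S,S'$ with the required symmetries. Since $T_2$ has these symmetries, it is orthogonal in the limit to every bounded $S'\otimes S$. Taking leading singular vectors shows that all its flattenings tend to zero. By Step 2, $P_{T_2}$ is diffuse.

Suppose $T'$ is the $j$-th derivative of a finite sum of product fields. Then $P_{T'}$ differs from that sum by a bounded element of $\mathcal U_{j-1}$, so $P_{T'}\in\mathcal M$. Since $\|P_{T_1}-P_{T'}\|_\rho\le C|T_1-T'|$, also $P_{T_1}\in\mathcal M$. Finally, $v-P_{T_1}-P_{T_2}$ is a bounded element of $\mathcal U_{j-1}$. Hence $v\in\mathcal M$.

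*Step 4: bounded elements of $\mathcal W_\ell$ lie in $\mathcal M$.*

We first show that every bounded $F$ in $\mathcal Q_m$ or $\mathcal Q_m^d$ has the form
$$F=\sum_{i=0}^m\tau^iF_i,\qquad F_i\text{ bounded},\quad\deg F_i\le m-i.\tag{13}$$
For $H$ homogeneous of degree $j$, use the Fischer norm $[H]^2=|\nabla^jH|^2/j!$. In this norm, multiplication by $|x|^2$ is adjoint to $\Delta$. Thus
$$[\,|x|^2H\,]^2=(2d+4j)[H]^2+[\Delta H]^2\ge2d[H]^2.$$
Suppose $F$ has degree at most $m+i$, where $1\le i\le m$. By the definition of $\mathcal Q_m$, its homogeneous part of degree $m+i$ is $|x|^{2i}H$, with $H$ homogeneous of degree $m-i$. By (9) and the last display, the tensor $S=(2\sqrt d)^i\nabla^{m-i}H$ is bounded. So $F-\tau^iP_S$ is bounded, lies in the same space, and has degree less than $m+i$. Descending in $i$ proves (13).

In the diagonal case, (13) and Step 3 give the claim. In the curl-free case, write the field as $\nabla F$ with $F\in\mathcal Q_{\ell+1}$ centered. By the Poincaré inequality $F$ is bounded, and (13) gives
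$$\nabla F=\sum_{i\ge0}\tau^i\nabla F_i+\Big(\sum_{i\ge1}i\,\tau^{i-1}F_i\Big)\frac{x}{\sqrt d}.$$
This lies in $\mathcal M$, because $x/\sqrt d$ is a diffuse element of $\mathcal V_\ell^{\rm cf}$.

To finish, apply Steps 4 and 1 to the projection of $s/\sqrt d$ onto $\mathcal W_\ell$, which is bounded. $\square$

### C.4 Completing the Proof

Since $\mathcal E_\ell\le\mathcal I\le\kappa d$, Lemmas C.3(ii) and C.4 give the implication
$$\|u\|_{\mathcal H}^2=o(d^{\ell+2})\quad\Longrightarrow\quad\|u-s\|_\rho^2\ge\mathcal E_\ell-o(d).\tag{14}$$

*Part (a).* On the event of Lemma C.2, every admissible $g$ satisfies $(\sigma+1/M)|g(\sigma)|\le C$ on the spectrum of $\hat L$. Lemma A.2 gives
$$\sup_g\|\hat s^g\|_{\mathcal H}^2=O_P(Md)=o_P(d^{\ell+2}),$$
and (14) applies.

*Part (b).* Apply Lemma C.3(i) to the projection of $s$ onto $\mathcal V_\ell$. This gives
$$\mathcal A(\lambda)\le\mathcal E_\ell+C\sqrt d+C\lambda d^{\ell+1}=\mathcal E_\ell+o(d).$$
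Also $\|s_\lambda\|_{\mathcal H}^2\le\mathcal I/\lambda=o(Md)$, so (14) gives $\|s_\lambda-s\|_\rho^2\ge\mathcal E_\ell-o(d)$. Together these imply
$$\|s_\lambda-s\|_\rho^2=\mathcal E_\ell+o(d),\qquad\lambda\|s_\lambda\|_{\mathcal H}^2=o(d).$$
Lemma A.1 with $\varepsilon=1/\log d$ now yields $\|\hat s^g-s_\lambda\|_\rho^2=o_P(d)$, which proves the theorem. $\square$
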